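# Worst-case Bounds for Generating and Using Nondominated Policies in Reward-uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret in a Markov decision process with imprecise rewards can be computed from its nondominated policies. Regan and Boutilier (2010) generate these policies with an anytime algorithm, πWitness, and use them in a constraint generation algorithm, ICG-ND. We analyze both in the worst case, assuming a strictly positive initial distribution. With one reward parameter, πWitness with its priority queue reaches every error level using at most a polynomial factor more policies than necessary. With two parameters, it can generate exponentially many policies while its relative error in minimax regret stays near 100%, although two policies would make that error exponentially small. With $d$ parameters and an unfavorable initial reward, the same failure can last for $2^d$ policies under every agenda order. Finally, for $d$ interval rewards and at most $k$ nondominated policies, with $k\ge3$ fixed, the worst-case number of constraints generated by ICG-ND is $\Theta(d^{k-2})$. The lower bounds need no complexity assumption and no adversarial tie-breaking.

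## Introduction

When the rewards of a Markov decision process (MDP) are known only to lie in a polytope, a natural goal is a policy whose worst-case regret is smallest. Finding one is NP-hard (Xu and Mannor 2009). The problem becomes a linear program (LP) once we have the *nondominated* policies, those that are optimal for some feasible reward.

Regan and Boutilier (2010) turned this fact into a practical method. Their πWitness algorithm, adapted from the Witness algorithm for POMDPs (Kaelbling, Littman, and Cassandra 1998), lists the nondominated policies in time polynomial in the input and output. Since the list may be long, they order the search with a priority queue and stop early. They then compute minimax regret by constraint generation (ICG-ND). In their experiments a short prefix of the list gives small error, and the cost of ICG-ND grows linearly with the length of that prefix. Later work introduced other generators (Regan and Boutilier 2011; Oh and Kim 2011). To our knowledge, neither experimental finding has been analyzed in the worst case.

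The closest analyses concern other algorithms. Rote (1992) and Daskalakis, Diakonikolas, and Yannakakis (2016) study the approximation of a convex curve by algorithms that choose directly where to refine it. In πWitness, local changes to known policies dictate that choice. ICG-ND is a form of Kelley's (1960) method, whose classical exponential example uses a nonpolyhedral function and unfavorable ties (see Nesterov 2004). Zhang and Sandholm (2024) prove exponential bounds for the related double oracle algorithm, in games with exponentially many pure policies.

We make three contributions. First, we find the reward dimension at which the priority queue fails: it is within a polynomial factor of optimal for one parameter, and can be exponentially far from optimal for two. Second, we show that with many parameters and an unfavorable initial reward, no agenda order helps. Third, we determine the worst-case number of ICG-ND constraints for interval rewards and a fixed number of nondominated policies. The same construction is exponential when the number of policies grows, even though the LP that ICG-ND replaces has polynomial size.

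These are bounds on the two algorithms, and they do not assert that the instances are hard for other methods. Our constructions use numbers with polynomially many bits and nonuniform initial distributions.

## Background

We first fix the model, the algorithms, and a convenient way to describe instances.

### Imprecise Reward MDPs

An imprecise reward MDP (IRMDP) has finite state and action sets $S$ and $A$, a rational discount factor $\gamma\in(0,1)$, an initial distribution $\beta$, and a polytope of feasible rewards. All data are rational, $\beta$ is strictly positive, and the available actions may depend on the state. In an *interval IRMDP with $d$ parameters*, $d$ of the rewards vary independently in $[0,1]$ and the rest are known. Our lower bounds hold for every fixed $\gamma$.

We identify a policy with its occupancy frequencies $f$. Its expected value is an affine function $f(\theta)$ of the reward parameters $\theta$, so $V(\theta)=\max_f f(\theta)$ is convex. Let $\Gamma$ be the set of deterministic policies that attain $V$ somewhere. For a set $G$ of policies, define

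$$V_G(\theta)=\max_{g\in G}g(\theta),\qquad \epsilon(G)=\max_\theta\,[V(\theta)-V_G(\theta)],$$

$$\mathit{MMR}(G)=\min_f\max_\theta\,[V_G(\theta)-f(\theta)],$$

where $f$ ranges over all randomized policies. Minimax regret is $\mathit{MMR}=\mathit{MMR}(\Gamma)$. For every $G$ we have $0\le \mathit{MMR}-\mathit{MMR}(G)\le\epsilon(G)$. Averaging the regret of a policy at two points gives

$$\mathit{MMR}\ \ge\ \tfrac12V(\theta)+\tfrac12V(\theta')-V\!\left(\tfrac{\theta+\theta'}2\right).\tag{1}$$

### The Two Algorithms

Let $f$ belong to a deterministic policy $\pi$. Its *local adjustment* $f^{s:a}$ takes action $a$ at the first step if the process starts in $s$, and otherwise follows $\pi$. Its value is¹

$$f^{s:a}(\theta)=f(\theta)+\beta(s)\,[Q^\pi_\theta(s,a)-V^\pi_\theta(s)]\ \le\ V(\theta).$$

πWitness maintains a set $\tilde\Gamma$ and an agenda. Initially both contain only a policy $f_0$ that is optimal for a given initial reward. The algorithm repeatedly removes a policy $f$ from the agenda and *processes* it, by running the following inner loop for each pair $(s,a)$ in turn.

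1. Find a $\theta$ that maximizes $f^{s:a}(\theta)-V_{\tilde\Gamma}(\theta)$.
2. If the maximum is not positive, leave the loop.
3. Otherwise $\theta$ is a *witness*. Add a deterministic policy optimal at $\theta$ to $\tilde\Gamma$ and to the agenda, and return to step 1.

The new policy has *priority* $V(\theta)-V_{\tilde\Gamma}(\theta)$, measured just before it is added. This is at least the maximum found in step 1. The *priority queue* version always removes a policy of highest priority.

**Observation 1.** If $f$ has been processed and $f(\theta)=V_{\tilde\Gamma}(\theta)$, then $f(\theta)=V(\theta)$.

Indeed, no adjustment of $f$ exceeds $V_{\tilde\Gamma}$. Since $\beta>0$, no action has positive advantage at $\theta$, so $f$ is optimal there. This is the argument behind Regan and Boutilier's completeness theorem.

ICG-ND starts from a given policy $f$. It finds a pair $(g,\theta)$ with $g\in\Gamma$ that maximizes $g(\theta)-f(\theta)$, and adds the constraint $\delta\ge g(\theta)-f(\theta)$ to a *master* LP in the variables $(f,\delta)$. Minimizing $\delta$ gives the next policy. The algorithm stops when no constraint is violated.

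¹ We follow Regan and Boutilier's verbal definition. Their displayed formula has $(1-\beta(s))f$ where that definition calls for $f-\beta(s)f[s]$.

### Choice Networks

A *choice network* is an acyclic set of nodes with weights $b(s)>0$, together with a box of parameters. Each action $a$ at node $s$ has an affine reward $\rho_{sa}(\theta)$ and coefficients $c_{sas'}\ge0$ on successor nodes. Its value is

$$\rho_{sa}(\theta)+\sum_{s'}c_{sas'}U(s'),$$

where $U(s')$ is the value of the action chosen at $s'$. The value of a policy is $\sum_s b(s)U(s)$.

**Lemma 1.** *A choice network with $d$ parameters can be converted in polynomial time into an interval IRMDP with the same choices and $d+1$ additional single-action states. The values of policies and adjustments are preserved up to one positive factor and one common affine function.*

*Proof.* Rescale the box to $[0,1]^d$. Add an absorbing state with reward zero. For each $j$, add a state that pays $\theta_j$ and then moves to the absorbing state. Put $\zeta=\gamma/(2d)$ and $z(\theta)=\zeta(1+\sum_j\theta_j)$.

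Working backward through the network, we give each node $s$ the MDP value $\sigma_sU(s)+z$ for some $\sigma_s>0$. Action $a$ moves to $s'$ with probability $p_{s'}=\sigma_sc_{sas'}/(\gamma\sigma_{s'})$. It must also collect the amount

$$\sigma_s\rho_{sa}+\Big(1-\gamma\sum_{s'}p_{s'}\Big)z.$$

Choose $\sigma_s$ small enough that, for every action, $\sum_{s'}p_{s'}\le1/4$ and all coefficients of this amount lie in $[0,3\zeta/2]$. A power of two with polynomially many bits suffices.

Pay the constant term as a known reward. Move to state $j$ with probability equal to the coefficient of $\theta_j$ divided by $\gamma$. These probabilities total at most $3/4$, and the remaining probability goes to the absorbing state. Finally, make $\beta(s)$ proportional to $b(s)/\sigma_s$ on the nodes and positive elsewhere. ∎

We can therefore analyze both algorithms directly on networks, with $b$ in place of $\beta$.

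## Approximating the Nondominated Set in Low Dimension

Let $N_\varepsilon$ be the size of a smallest set $G$ with $\epsilon(G)\le\varepsilon$. A good anytime algorithm should reach error $\varepsilon$ without generating many more than $N_\varepsilon$ policies.

### One Reward Parameter

On a line, the largest priority on the agenda bounds the remaining error. We combine this fact with a geometrically decreasing potential, in the style of Radzik (1992) and the curve approximation analyses cited above.

**Theorem 1.** *Suppose the feasible rewards form a segment. For every $\varepsilon\ge0$, priority queue πWitness reaches $\epsilon(\tilde\Gamma)\le\varepsilon$ after generating at most $N_\varepsilon\cdot\mathrm{poly}(L)$ policies, where $L$ is the bit length of the IRMDP and the initial reward.*

*Proof.* Parametrize the segment by $[0,1]$, so that policy values are lines. Call the initial point $t_0$ and all witnesses *probes*. The line found at a probe supports $V$ there, so the slopes of these lines are nondecreasing from left to right.

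A *gap* is an interval $[a,b]$ between consecutive probes. On a gap, $V_{\tilde\Gamma}$ is the maximum of the two endpoint lines. The *error* of the gap is the maximum of $V-V_{\tilde\Gamma}$ on it. If the error is positive, it is attained at the interior point $c$ where the two lines cross, which we call the *apex*.

An adjustment cannot be parallel to a supporting line and above it, because it is at most $V$. Hence each witness is $0$, $1$, or the apex of a gap whose two slopes strictly enclose the slope of the adjustment. Probing an apex splits its gap into two children. The gaps thus form at most two binary trees, with roots $[0,t_0]$ and $[t_0,1]$.

*The trees are shallow.* For a gap with error $e>0$ and slope difference $\sigma$, define

$$\Phi=\sigma^2\min(c-a,\ b-c).$$

Suppose its left child has positive error, slope difference $\sigma'$ and apex $c'$. The new line exceeds both old lines by $e$ at $c$, and is at most $V(b)$ at $b$. Therefore

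$$e=\sigma'(c-c'),\qquad e\le(\sigma-\sigma')(b-c).$$

The potential $\Phi'$ of the child satisfies both $\Phi'\le\sigma^2(c-a)/2$ and $\Phi'\le\sigma'e\le\sigma^2(b-c)/4$. So $\Phi'\le\Phi/2$, and the right child is symmetric.

Every probe or apex is $0$, $1$, $t_0$, or a crossing of the lines of two deterministic policies. Positive potentials therefore lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. It follows that gaps of positive error occupy at most $B=\mathrm{poly}(L)$ levels.

*Processing a policy adds few policies.* During one inner loop, the gaps that are split all enclose the same slope, so they lie on one path of a tree. Processing a policy therefore adds at most $|S||A|(B+2)$ policies.

*Few policies have priority above $\varepsilon$.* Let $G$ have size $N_\varepsilon$ and error at most $\varepsilon$. The gaps on one level have disjoint interiors, so fewer than $N_\varepsilon$ of them contain a breakpoint of $V_G$ in their interior.

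On each other gap, some $g\in G$ satisfies $V-\varepsilon\le g\le V$ throughout. If the slope of $g$ is at most the left slope or at least the right slope, the corresponding endpoint line dominates $g$ on the gap. The error is then at most $\varepsilon$. Otherwise the two slopes strictly enclose that of $g$, which happens for at most one gap per level for each $g$.

Thus at most $2BN_\varepsilon$ gaps have error above $\varepsilon$. A policy found at an apex has the error of that gap as its priority. Allowing for the two endpoints, at most $2BN_\varepsilon+2$ policies have priority above $\varepsilon$.

*Only these policies are processed while the error exceeds $\varepsilon$.* Consider any moment between processing steps, after $f_0$ has been processed, at which $\epsilon(\tilde\Gamma)>\varepsilon$. Outside the gaps we have $V_{\tilde\Gamma}=f_0$, which is exact by Observation 1. So some gap has error $e>\varepsilon$ at its apex $c$.

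By symmetry, let $b$ be its more recent endpoint, and let $f_a,f_b$ be the endpoint policies. Just before $b$ was probed, $V_{\tilde\Gamma}(b)$ equaled $f_a(b)$. The function $V-f_a$ is convex, nonnegative, and zero at $a$. Hence the priority of $f_b$ is

$$V(b)-f_a(b)\ \ge\ V(c)-f_a(c)=e.$$

Since $f_b$ attains $V_{\tilde\Gamma}(c)<V(c)$, Observation 1 shows that it is still on the agenda. The next policy removed therefore has priority above $\varepsilon$.

At most $2BN_\varepsilon+3$ policies are processed before the error is at most $\varepsilon$, and each adds at most $|S||A|(B+2)$ policies. ∎

### Two Reward Parameters

In the plane, a policy found with a tiny improvement at one corner can be the only route to a large improvement at another. The queue postpones that policy until it has exhausted all other work.

**Theorem 2.** *For every $n$ there is an interval IRMDP with two parameters, $O(n)$ states, at most two actions per state, bit length $\mathrm{poly}(n)$ and $\mathit{MMR}>0$, with the following properties.*

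*(a) Some set of two nondominated policies has error at most $2^{-n}\mathit{MMR}$.*

*(b) There is a set of initial rewards, containing the center and more than 90% of the area of the square, from which priority queue πWitness generates at least $2^n$ policies, and the set $G$ of the first $2^n$ has $\mathit{MMR}(G)\le2^{-n}\mathit{MMR}$. This holds for every order of the pairs $(s,a)$ and every way of breaking ties.*

*Proof.* For $(x,y)\in[0,1]^2$, put

$$t=4(y-x)-3,\qquad u=40x-y-38,\qquad \mu=2y-\tfrac52.$$

Then $t\le1$ and $\mu<0$ everywhere. The regions $t\ge0$ and $u\ge0$ are disjoint, with areas $1/32$ and $3/80$. Take any initial reward outside both. The center is one such point.

The first part of the network implements the iterated tent map, a standard source of exponentially many linear pieces (e.g., Telgarsky 2016). It has nodes $X_i,Y_i,M_i$ for $0\le i<n$, all of weight 1, with optimal values

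$$X_0=2t,\qquad Y_0=1,\qquad M_i=\max(X_i,Y_i),$$

$$X_{i+1}=4M_i,\qquad Y_{i+1}=2X_i+2Y_i+1.$$

Only the nodes $M_i$ have a choice. The differences $D_i=X_i-Y_i$ satisfy $D_0=2t-1$ and $D_{i+1}=2|D_i|-1$. On the $2^n$ open dyadic subintervals of $[0,1]$ of length $2^{-n}$, they are nonzero and take all $2^n$ sign patterns. So each of the $2^n$ policies of this part is uniquely optimal for some $t>0$. For $t\le0$ the signs are constant and nonzero. Let $T(t)$ be the total optimal value of this part.

The second part has two nodes. The *lock*, of weight $\kappa$, is either closed, with value $0$, or open, with value $u$. The *prize*, of weight $K$, is either declined, with value $0$, or accepted, with value $\mu+U(\text{lock})$. Writing $z^+=\max(z,0)$ and using $\mu<0$, we get

$$V=T(t)+\kappa u^++K(u+\mu)^+.$$

Call a policy *plain* if it closes the lock and declines the prize. The values of plain policies, and of their adjustments in the first part, are affine in $t$ with integer coefficients. Let $Z=2^{O(n)}$ bound these coefficients in absolute value, and set

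$$\kappa=\frac1{8Z},\qquad E=4Z+1,\qquad K=2^{n+2}E.$$

The initial policy $f_0$ is plain, and equals $T(t)$ wherever $t\le0$. Let $f_1$ be $f_0$ with the lock open. It is the unique optimal policy at $(1,0)$.

We claim that until $f_1$ leaves the agenda, each added policy is either $f_1$, with priority $2\kappa$, or plain, with priority above $2\kappa$. Argue by induction on the run, and consider an adjustment of a plain policy $g$.

- *At the prize.* The adjusted value is $g+K\mu<g$, so there is no witness.

- *At the lock.* The adjusted value is $g+\kappa u$. A witness must have $u>0$, where $g\le f_0$ and hence $g+\kappa u\le f_1$. So there is no witness once $f_1$ is present. The first adjustment of this kind has $g=f_0$, and all policies present at that time are plain. Its objective is at most $\kappa u$, and equals $2\kappa$ at $(1,0)$, the unique maximizer of $u$. Thus $f_1$ is added with priority $2\kappa$.

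- *In the first part.* The adjusted value is at most $T(t)$, so a witness must have $t>0$. There $u<0$, every optimal policy is plain, and $f_1<f_0$. A positive maximum in step 1 therefore equals the maximum over $t\in[0,1]$ of the adjusted value minus the best plain value in $\tilde\Gamma$. This is attained at an endpoint or at a crossing of two policy lines, so at a rational $t$ with denominator at most $2Z$. The maximum, and with it the priority, is at least $1/(2Z)>2\kappa$.

This proves the claim. When $f_1$ finally leaves the agenda, every plain policy in $\tilde\Gamma$ has been processed. Wherever $t>0$, the best member of $\tilde\Gamma$ is plain, so it is optimal by Observation 1. Hence $\tilde\Gamma$ already contains all $2^n$ plain policies.

Every policy found up to that time is at most $f_0+E$ on the whole square, so $\mathit{MMR}(G)\le E$. The function $u+\mu$ equals $-1/2$ at $(1,0)$ and $1/2$ at $(1,1)$, and the other terms of $V$ are convex. By (1), $\mathit{MMR}\ge K/4=2^nE$. This proves (b).

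For (a), let $f^*$ be the optimal policy at $(1,1)$. Its value is $f_0+\kappa u+K(u+\mu)$, so it is optimal wherever $u+\mu>0$. Everywhere else, $V-f_0\le E$. Thus $\epsilon(\{f_0,f^*\})\le E$. ∎

Solving this MDP at the four corners of the square reveals $f^*$ immediately. The delay is caused by the priority rule.

## Limits of Agenda Management

One might respond to Theorem 2 by looking for a better rule. With more parameters, however, πWitness can spend exponential time in a single inner loop.

### A Counter Made of Linear Constraints

Counters are a standard tool for lower bounds on local search (Klee and Minty 1972; Fearnley 2010). Here the algorithm keeps everything it has found, so the low-order digits must be reset while all earlier constraints remain in force.

Fix $n,m\ge1$, and let $D=mn(n+1)/2$, $W=4D^2$ and $q=8W$. Define linear forms $\ell_h$ on $\mathbb R^n$, with weights $w_h$, as follows.

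| Index $h$ | Range | Form $\ell_h(x)$ | Weight |
|---|---|---|---|
| $0$ | | $x_1/q^m$ | $W$ |
| $(i,b)$ | $1\le i\le n,\ 0\le b<m$ | $x_i/q^b$ | $1$ |
| $(i,b,j)$ | $1\le i<j\le n,\ 0\le b<m$ | $x_i/q^b+x_j/q^{m-1}$ | $1$ |

There are $D$ forms of weight 1. Those in the last row make the resets possible. Put

$$H(x)=\{h:\ell_h(x)<1\},\qquad C_H(x)=\sum_{h\in H}w_h\,(1-\ell_h(x)).$$

Let $x^1=0$. Let $x^{t+1}$ be the lexicographically smallest $x\ge0$ that satisfies $C_{H(x^j)}(x)\le0$ for all $j\le t$.

**Lemma 2.** *For $1\le t\le(m+1)^n$, the point $x^t$ lies in $[0,q^m/4]^n$, and no form equals 1 there. In particular, $0\in H(x^t)$ and $C_{H(x^t)}(x^t)>0$.*

*Proof.* Say that $x$ has *digits* $a\in\{0,\dots,m\}^n$ if $x_i=0$ whenever $a_i=0$, and $q^{a_i-1}<x_i\le q^{a_i}/4$ otherwise. For such a point, $H(x)$ consists of

- the index $0$;
- the indices $(i,b)$ with $b\ge a_i$;
- the indices $(i,b,j)$ with $b\ge a_i$ and $a_j<m$.

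These forms are at most $1/2$ at $x$, and all others exceed 1. Write $H_a$ and $C_a$ for the resulting set and function. Each $C_a$ is nonincreasing in every coordinate.

We show that the digits of $x^1,x^2,\dots$ run through $\{0,\dots,m\}^n$ in lexicographic order. Let the current point $x$ have digits $a$, so that the constraints present are $C_{a'}\le0$ for all $a'$ preceding $a$. We maintain two invariants.

(I) If $a'$ precedes $a$ and first differs from it at position $i$, then $C_{a'}(x_1,\dots,x_i,0,\dots,0)\le0$.

(II) If $x_i>0$, then some constraint present is tight at $x$ and has $x_i$ as its last variable.

By (I) and monotonicity, $x$ is feasible. By (II), no coordinate can be lowered while the earlier ones stay fixed. So any point with these properties is the lexicographic minimum. Both hold at $x=0$.

For the inductive step, let $i$ be the last position with $a_i<m$. Then $C_a$ involves only $x_1,\dots,x_i$. Let $-\alpha$ be its coefficient of $x_i$, and let $e=C_a(x_1,\dots,x_{i-1},0,\dots,0)$. Each index in $H_a$ contributes at most $q^{-a_i}$ to $\alpha$, and $(i,a_i)$ contributes exactly that amount. The index $0$ contributes at least $3W/4$ to $e$. Hence

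$$q^{-a_i}\le\alpha\le2Dq^{-a_i},\qquad 3W/4\le e\le2W.$$

Define $x'=(x_1,\dots,x_{i-1},e/\alpha,0,\dots,0)$. Then $C_a(x')=0$ and

$$Dq^{a_i}<x'_i\le q^{a_i+1}/4.\tag{2}$$

So the digits of $x'$ are the successor of $a$. Invariant (II) is inherited at positions before $i$, and $C_a$ supplies it at position $i$.

Invariant (I) is also inherited before $i$, and is vacuous after $i$. It remains to consider an $a'$ that agrees with $a$ before $i$ and has $a'_i\le a_i$. If $a'_i<a_i$, the old invariant and $x'_i>x_i$ give $C_{a'}(x')\le0$. The case $a'=a$ is immediate.

Otherwise $a'_i=a_i$, and $a'_j<m$ for some $j>i$. Then $H_{a'}$ consists of $H_a$ and at most $D$ further indices, one of which is $(i,a_i,j)$. By (2),

$$C_{a'}(x')\ \le\ C_a(x')+D-x'_i/q^{a_i}\ <\ 0.\qquad∎$$

To make an LP follow this sequence without ties, we use the cost

$$c(x)=\sum_{i=1}^n\omega^ix_i.$$

Consider polyhedra on which one variable $z$ is nonnegative and all other variables are bounded. For small enough $\omega>0$, minimizing $z+c(x)$ is equivalent to minimizing $(z,x_1,\dots,x_n)$ lexicographically. The bit length of a vertex is polynomial in the dimension and the bit length of a single inequality, however many inequalities there are (Schrijver 1986, Chapter 10). So one $\omega$ with $\mathrm{poly}(n,m)$ bits works for all the LPs in each construction below.

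### A Lower Bound for Every Agenda

**Theorem 3.** *For all $d\ge2$ and $m\ge1$ there is an interval IRMDP with $d$ parameters, $O(d^2m)$ states, at most two actions per state, bit length $\mathrm{poly}(d,m)$ and $\mathit{MMR}>0$, with the following properties.*

*(a) Some set of two nondominated policies has error at most $2^{-dm}\mathit{MMR}$.*

*(b) From a specified initial reward, the first $(m+1)^d+1$ policies generated by πWitness are the same for every agenda order and every order of the pairs $(s,a)$. They form a set $G$ with $\mathit{MMR}(G)\le2^{-dm}\mathit{MMR}$.*

*Proof.* Use the counter with $n=d$. The parameters are $x\in[0,2q^m]^d$, and the initial reward is the corner $\bar x=(2q^m,\dots,2q^m)$. Take $\omega$ small enough that also $c(\bar x)\le1$. Set

$$E=1+\sum_hw_h\max_x|1-\ell_h(x)|,\qquad K=2^{dm+2}E.$$

For a number $\xi\in(0,1)$ to be chosen, let $u(x)=c(\bar x)-c(x)-\xi$. Define the *targets*

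$$\lambda_0=W(1-\ell_0)-u,\qquad \lambda_h=1-\ell_h\ \ (h\ne0),\qquad \lambda_*=K\Big(\frac{x_1-x_2}{q^m}-1\Big).$$

Every target is at most $-1$ at $\bar x$. Let $\Lambda\ge1$ bound the absolute values of their slopes, which do not depend on $\xi$. Choose $M=\Lambda\omega^{-d}$ and $\xi=1/(2M)$. Throughout the box, every target $\lambda$ satisfies

$$\lambda(x)\ \le\ -1+\Lambda\sum_i(\bar x_i-x_i)\ \le\ Mu(x)-\tfrac12.\tag{3}$$

The network has a lock, with value $0$ when closed and $u$ when open. It also has one node for each target $\lambda$. That node is either off, with value $0$, or on, with value $\lambda-Mu+M\cdot U(\text{lock})$. All weights are 1.

When the lock is open, a node that is on has value $\lambda$. When the lock is closed, it has negative value by (3). Inequality (3) also shows that all targets are negative wherever $u\le0$. Hence

$$V=u^++\sum_h\lambda_h^++\lambda_*^+.$$

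Since $u(\bar x)<0$, the initial policy $f_0$ closes the lock and turns every node off. Its value is identically zero. Its only adjustment with a witness opens the lock, and has value $u$. So nothing is added until the inner loop for this adjustment begins.

At a point $x^t$ of Lemma 2, we have $0<u\le1$, $\lambda_0>0$ and $\lambda_*<0$. The unique optimal policy there opens the lock and turns on exactly the nodes in $H(x^t)$. The term $-u$ in $\lambda_0$ cancels the value of the lock. As a function of $x$, this policy therefore has value $C_{H(x^t)}(x)$.

Suppose the witnesses so far are $x^1,\dots,x^{t-1}$. Step 1 is then equivalent to minimizing $z+c(x)$ over the box, subject to

$$z\ge0,\qquad z\ge C_{H(x^j)}(x)\quad(j<t).$$

By Lemma 2 and the choice of $\omega$, the unique solution is $z=0$, $x=x^t$. It is a witness because $u(x^t)>0$. By induction, this one inner loop visits all $(m+1)^d$ points.

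Every policy in $G$ is at most $f_0+E$, so $\mathit{MMR}(G)\le E$. Let $x^*=(2q^m,0,\dots,0)$. The target $\lambda_*$ equals $-K$ at $0$ and $K$ at $x^*$, and the other terms of $V$ are convex. By (1), $\mathit{MMR}\ge K/2=2^{dm+1}E$. This proves (b).

For (a), let $f^*$ be a deterministic policy optimal at $x^*$. It opens the lock and turns on the node for $\lambda_*$, so $f^*\ge\lambda_*-E$ everywhere. Since $V\le\lambda_*^++E$, we get $\epsilon(\{f_0,f^*\})\le2E$. ∎

Taking $m=1$ gives $2^d$ policies in an MDP with $O(d^2)$ states.

## The Cost of Using Nondominated Policies

We now suppose that $\Gamma$ is small and already known. The master LP ranges over all policies, but its solutions stay in a low-dimensional set.

**Observation 2.** Every optimal policy of a master LP lies in the convex hull of $\Gamma$.

To see this, let $(g_j,\theta_j)$ be the generated pairs. LP duality gives weights $\nu_j\ge0$ with sum 1 such that every optimal $f$ minimizes $\sum_j\nu_j[g_j(\theta_j)-f(\theta_j)]$. So $f$ is optimal for the feasible reward $\sum_j\nu_j\theta_j$. It is therefore a mixture of deterministic policies that are optimal for that reward.

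This yields an upper bound by counting linear pieces, as Birge and Louveaux (1988) do for stochastic programs. The counter shows that the bound is attained up to a constant factor.

**Theorem 4.** *(a) Fix $k\ge3$. On every interval IRMDP with $d$ parameters and $|\Gamma|\le k$, ICG-ND generates $O(d^{k-2})$ constraints, for every starting policy and every way of breaking ties.*

*(b) For all $k\ge3$ and $m\ge1$ there is an interval IRMDP with $d=m\binom{k-1}2+2$ parameters, only $k$ deterministic policies, and bit length $\mathrm{poly}(k,m)$, on which ICG-ND, started from the uniformly random policy, generates more than $(m+1)^{k-2}$ constraints. This holds for every way of breaking ties.*

*Proof.* (a) Consider a round after the first, with policy $f$ and adversary policy $g$. Label it by $g$ and by the signs of the $d$ coefficients of $\theta$ in $g(\theta)-f(\theta)$. These signs determine which points of the box maximize $g(\theta)-f(\theta)$. If a label repeats, the constraint from the earlier round is again a most violated one. It is already satisfied, so the algorithm stops.

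By Observation 2, $g-f$ lies in a fixed linear space of dimension at most $k-1$. On such a space, $d$ linear forms have $O(d^{k-2})$ sign patterns, by the standard face count for central hyperplane arrangements. There are at most $k$ choices of $g$.

(b) Use the counter with $n=k-2$. The network has one node, with actions $+,-,1,\dots,n$. For a distribution $p$ on these actions, put

$$y=1-p_++p_-\in[0,2],\qquad x_i=3kq^mp_i.$$

The pair $(y,x)$ determines $p$. The parameters are $\tau\in[-1,3]$ and one $\theta_h\in[0,1]$ for each form, which makes $D+2=d$ in all. Give $p$ the value

$$\tau(1-y)-c(x)-\eta\sum_hw_h\theta_h\,(2y-\ell_h(x)),\qquad \eta=\frac1{2(W+D)(2+3kq^m)}.$$

This expression is affine in $p$, so it defines the rewards of the $k$ actions.

Action $+$ has $(y,x)=(0,0)$, action $-$ has $(y,x)=(2,0)$, and each action $i$ has $y=1$. Maximizing over the parameters, the regrets of $p$ against these actions are

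$$R_+=3y+c(x)+\eta\sum_hw_h\,(2y-\ell_h(x))^+,$$

$$R_-=2-y+c(x),$$

$$R_i\le\max(3y-3,\ 1-y)+c(x)+\tfrac12.$$

The last bound holds because each form is at most $3kq^m$ at action $i$. Thus $R_i<\max(R_+,R_-)$, and the adversary always chooses $+$ or $-$.

At the uniform policy, $y=1$ and every form is at least 3. The unique most violated constraint is $\delta\ge3y+c(x)$. The master then has action $+$ as its unique solution. There, the unique most violated constraint is $\delta\ge2-y+c(x)$.

Write $z=\delta-c(x)-3/2$. These two constraints become

$$z\ge3(y-\tfrac12),\qquad z\ge\tfrac12-y.$$

They force $z\ge0$, with equality only if $y=1/2$. Suppose inductively that the other constraints present are

$$z\ \ge\ 3(y-\tfrac12)+\eta\sum_{h\in H(x^j)}w_h\,(2y-\ell_h(x))\qquad(j<t).\tag{4}$$

At $z=0$ and $y=1/2$, they reduce to $C_{H(x^j)}(x)\le0$. The pair $(1/2,x^t)$ describes a valid distribution, because Lemma 2 gives $\sum_{i=1}^np_i<1/12$. By the choice of $\omega$, it is the unique master solution.

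At this solution $R_-=\delta$, while $R_+=\delta+\eta\,C_{H(x^t)}(x^t)>\delta$. No form equals 1 at $x^t$. So the adversary's unique choice is action $+$, with $\tau=3$ and with $\theta_h$ the indicator of $h\in H(x^t)$. This adds constraint (4) for $j=t$, and the induction continues through $t=(m+1)^{k-2}$. ∎

For fixed $k$, the two parts give $\Theta(d^{k-2})$. For $m=1$, part (b) gives more than $2^{k-2}$ constraints on an MDP with $O(k^2)$ states, only one of which offers a choice. On the same instances, the LP of Xu and Mannor (2009) has polynomial size.

The adversary uses only the actions $+$ and $-$. So the run is unchanged if $\Gamma$ is pruned to those two policies. It is also unchanged if the most violated constraint is found by mixed-integer programming, as in Regan and Boutilier (2009).

## Conclusion

We have located the limits of two experimental findings about nondominated policies. Priority queue πWitness is within a polynomial factor of the smallest approximating set for one reward parameter, and has no such guarantee for two. With many parameters, no agenda order provides that guarantee from every initial reward. For interval rewards and fixed $|\Gamma|\ge3$, the worst-case number of ICG-ND constraints is polynomial in the number of intervals, with exponent exactly $|\Gamma|-2$.

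Several questions remain. We do not know whether some other agenda rule recovers Theorem 1 in every fixed dimension, or whether Theorem 2 holds for a uniform initial distribution. Theorem 3 relies on the published inner loop, which runs to completion, and it does not cover variants that interleave different adjustments.
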